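# Negative modalities with intuitionistic implication: six undecidable consequence relations and two decidable ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahav, Marcos and Zohar gave analytic sequent systems for the modal negations 'unnecessarily' and 'impossibly' over eight classes of frames, and asked whether analyticity survives the addition of an intuitionistic implication. We show that it never does, and determine which of the extensions remain decidable. We work without their adjustment connectives, whose unrestricted use yields excluded middle at every world that has a successor. In the six systems for arbitrary, serial, reflexive, functional, symmetric and serial symmetric frames, derivability from a fixed finite set of assumptions is undecidable. Implication occurs just once in these assumptions, and not at all in the goal. Hence no effective change of rules restores analyticity for derivations from assumptions. It also follows that some finitely presented Heyting–Ockham algebra has an unsolvable word problem. In the two systems for transitive frames, by contrast, derivability from finitely many assumptions is decidable and has the finite model property.

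**Keywords.** Negative modalities, intuitionistic implication, analyticity, undecidability.

## 1. The price of an implication

**Denying and implying.** A modal negation denies a sentence at the accessible worlds: ${\smile}\varphi$ says that $\varphi$ fails at some of them, and ${\frown}\varphi$ that it fails at all of them. Lahav, Marcos and Zohar [12] place these two negations, together with two 'adjustment' connectives, over the logic of distributive lattices. They obtain eight sequent systems: PK, PKD, PKT, PKF, PKB, PKDB, PK4 and PKD4. Each is analytic. That is, a sequent derivable from a set of assumptions has a derivation built from the subformulas, in a slightly liberal sense, of the assumptions and the goal. Derivability from finitely many assumptions is therefore decidable.

These systems have no implication. The last section of [12] observes that an intuitionistic one can be added within the same framework. It leaves open whether the resulting systems admit cut, are analytic, or define classical negation. We answer these three questions.

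**Six against two.** Analyticity fails in all eight extensions (Proposition 3.2). Such a failure can often be repaired by better rules or by a wider notion of subformula. Our main result is that in six cases it cannot. For the language without adjustment connectives, we prove the following.

- In the extensions of PK, PKD, PKT, PKF, PKB and PKDB, derivability from one fixed finite set of sequents is $\Sigma^0_1$-complete (Theorem 4.4). A single occurrence of $g\to\bot$, with $g$ a variable, is all that is needed of the new connective.
- In the extensions of PK4 and PKD4, derivability from finitely many sequents is decidable, with countermodels of triply exponential size (Theorem 5.4).

Section 6 explains what the adjustment connectives change.

**Why negation matters.** If truth is to be hereditary, the accessibility relation of a negative modality must reverse the intuitionistic order. An implication can demand a new world above a given one. One modal step later, the successor of the new world lies *below* the successor of the old one, and a further world can be demanded above it. This produces ever longer zigzags, which serve as the rows of a grid. Transitivity defeats the construction, because it makes modal constraints spread along a zigzag as fast as the zigzag grows.

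**Some relatives.** Intuitionistic logic with a negative modality goes back to Došen [6]; see also [9]. The functional case of our semantics is that of the Heyting–Ockham logic $N^*$ [4], whose algebras were studied by Sankappanavar [16]. The set of *theorems* of $N^*$ has the finite model property and is decidable [7]. We show that this does not extend to consequence from assumptions.

With positive modalities, the analogue of our basic system is the logic LIK, whose theorems are decidable [1]. Over posets with an order-*preserving* function, decidability holds even with a 'henceforth' operator, which internalizes assumptions [3]. Lyon [13] proves undecidability for a family of intuitionistic multimodal logics by transferring it from their classical counterparts. No such transfer is available for our six systems, whose classical counterparts are decidable. Recent work on the languages of [12] has concerned their implication-free model theory [5].

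**The plan.** Sections 2 and 3 give the semantics and the proof systems. Section 4 proves undecidability, and Section 5 treats transitive frames. Section 6 deals with classical negation and the adjustment connectives.

## 2. Negative modalities over ordered frames

The language $\mathcal L$ is built from propositional variables with $\top,\bot,\wedge,\vee,\to,{\smile},{\frown}$. A *frame* $\langle W,\le,R\rangle$ is a nonempty poset with a binary relation $R$ such that:

- **[C1]** if $w\le w'$ and $w'Rv'$, then $wRv$ for some $v\ge v'$;
- **[C2]** if $w\le w'$ and $wRv$, then $w'Rv'$ for some $v'\le v$.

Writing '$;$' for left-to-right composition, these conditions read ${\le};R\subseteq R;{\ge}$ and ${\ge};R\subseteq R;{\le}$. The words 'successor', 'serial', 'transitive' and so on always refer to $R$, and 'functional' means that $R$ is a total function. We write $w\sim w'$ if $w\le w'$ or $w'\le w$.

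A *model* assigns an upward closed set of worlds to each variable. The lattice connectives are interpreted world by world, and the others as follows:

- **[S$\to$]** $w\Vdash\varphi\to\psi$ iff every $w'\ge w$ that satisfies $\varphi$ satisfies $\psi$;
- **[S$\smile$]** $w\Vdash{\smile}\varphi$ iff some successor of $w$ does not satisfy $\varphi$;
- **[S$\frown$]** $w\Vdash{\frown}\varphi$ iff no successor of $w$ satisfies $\varphi$.

When $\le$ is equality, these are the models of [12].

**Lemma 2.1 (Heredity).** *If $w\Vdash\varphi$ and $w\le w'$, then $w'\Vdash\varphi$.*

*Proof.* By induction on $\varphi$, using [C1] for $\frown$ and [C2] for $\smile$. ∎

A *sequent* $\Gamma\Rightarrow\Delta$ is a pair of finite sets of formulas. It *fails* at a world that satisfies all of $\Gamma$ and none of $\Delta$. A model *validates* it if it fails nowhere.

## 3. Eight proof systems

The system IPK has the axioms $\varphi\Rightarrow\varphi$, weakening, cut, the usual multiple-conclusion rules for $\top,\bot,\wedge,\vee$, and the following rules. Here ${\smile}\Gamma=\{{\smile}\gamma:\gamma\in\Gamma\}$, and likewise for $\frown$.

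$$[{\smile}{\Rightarrow}]\ \frac{\Gamma\Rightarrow\varphi,\Delta}{{\frown}\Delta,{\smile}\varphi\Rightarrow{\smile}\Gamma}\qquad\qquad[{\Rightarrow}{\frown}]\ \frac{\Gamma,\varphi\Rightarrow\Delta}{{\frown}\Delta\Rightarrow{\frown}\varphi,{\smile}\Gamma}$$

$$[{\to}{\Rightarrow}]\ \frac{\Gamma\Rightarrow\varphi,\Delta\qquad\Gamma,\psi\Rightarrow\Delta}{\Gamma,\varphi\to\psi\Rightarrow\Delta}\qquad\qquad[{\Rightarrow}{\to}]\ \frac{\Gamma,\varphi\Rightarrow\psi}{\Gamma\Rightarrow\varphi\to\psi}$$

Thus IPK is the adjustment-free part of PK together with the standard rules for intuitionistic implication. Its extensions are formed as in [12], using the rules

$$[\mathbf D]\ \frac{\Gamma\Rightarrow\Delta}{{\frown}\Delta\Rightarrow{\smile}\Gamma}\qquad[\mathbf T_1]\ \frac{\Gamma,\varphi\Rightarrow\Delta}{\Gamma\Rightarrow{\smile}\varphi,\Delta}\qquad[\mathbf T_2]\ \frac{\Gamma\Rightarrow\varphi,\Delta}{\Gamma,{\frown}\varphi\Rightarrow\Delta}$$

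The *modal rules* are $[{\smile}{\Rightarrow}]$, $[{\Rightarrow}{\frown}]$ and $[\mathbf D]$. The *symmetric version* of a modal rule adds the context ${\smile}\Gamma'\Rightarrow{\frown}\Delta'$ to its premise and $\Delta'\Rightarrow\Gamma'$ to its conclusion. The *transitive version* adds ${\frown}\Gamma'\Rightarrow{\smile}\Delta'$ to both.

| System | Rules | Frames |
|---|---|---|
| IPK | as above | all |
| IPKD | IPK and $[\mathbf D]$ | serial |
| IPKT | IPK, $[\mathbf T_1]$ and $[\mathbf T_2]$ | reflexive |
| IPKF | IPKD, with $\frown$ read as another notation for $\smile$ | functional |
| IPKB, IPKDB | IPK, IPKD with symmetric modal rules | symmetric; serial symmetric |
| IPK4, IPKD4 | IPK, IPKD with transitive modal rules | transitive; serial transitive |

Every IPK-derivation is a derivation in each of these systems. We write $S\vdash_G s$ if the sequent $s$ is derivable in $G$ from the set of sequents $S$. As in [12], assumptions are used as they stand, without substitution.

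**Theorem 3.1.** *Let $G$ be one of the eight systems. If $S\vdash_G s$, then every model on a frame for $G$ that validates $S$ validates $s$. The converse holds for* IPK, IPK4 *and* IPKD4.

We shall need the converse only for these three systems.

*Proof.* If the conclusion of a modal rule fails at $w$, then its premise fails at a suitable successor of $w$. The rule $[{\Rightarrow}{\to}]$ is sound by heredity of the formulas in $\Gamma$. The remaining rules are sound world by world.

For the converse, let 'derivable' mean derivable from $S$ in $G$. Call a pair $\langle X,Y\rangle$ of sets of formulas *consistent* if no $\Gamma\Rightarrow\Delta$ with $\Gamma\subseteq X$ and $\Delta\subseteq Y$ is derivable. A *world* is a set $w$ such that $\langle w,\mathcal L\setminus w\rangle$ is consistent. By cut, for each consistent $\langle X,Y\rangle$ some world includes $X$ and is disjoint from $Y$. Order the worlds by inclusion, let $w\Vdash p$ iff $p\in w$, and put

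$$A_w=\{\varphi:{\smile}\varphi\notin w\},\qquad B_w=\{\varphi:{\frown}\varphi\in w\},$$

$$wRv\quad\text{iff}\quad A_w\subseteq v\ \text{ and }\ B_w\cap v=\varnothing.$$

We need two existence claims.

(E1) *If $X$ is a singleton or a world, and $X\cap B_w=\varnothing$, then some successor of $w$ includes $X$.* Otherwise, since worlds are closed under finite conjunctions, some $\Gamma,\chi\Rightarrow\Delta$ is derivable with $\Gamma\subseteq A_w$, $\chi\in X$ and $\Delta\subseteq B_w$. Then ${\frown}\Delta\Rightarrow{\frown}\chi,{\smile}\Gamma$ is derivable, so $w$ is not a world.

(E2) *If $Y$ is a singleton or the complement of a world, and $Y\cap A_w=\varnothing$, then some successor of $w$ is disjoint from $Y$.* The proof is dual, using disjunctions and $[{\smile}{\Rightarrow}]$.

Suppose $w\subseteq w'$, so that $B_w\subseteq B_{w'}$ and $A_{w'}\subseteq A_w$. If $w'Rv'$, then (E1) applies to $w$ and $X=v'$, which gives [C1]. If $wRv$, then (E2) applies to $w'$ and $Y=\mathcal L\setminus v$, which gives [C2].

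By induction, $w\Vdash\varphi$ iff $\varphi\in w$. For the negations, use (E1) and (E2) with singletons. For implication, note that $\varphi\to\psi,\varphi\Rightarrow\psi$ is derivable, and that $\langle w\cup\{\varphi\},\{\psi\}\rangle$ is consistent whenever $\varphi\to\psi\notin w$. So this model validates exactly the derivable sequents.

The transitive rules derive ${\frown}\varphi,{\smile}{\frown}\varphi\Rightarrow$ and $\Rightarrow{\frown}{\smile}\varphi,{\smile}\varphi$. Let $wRv$. If $\varphi\in B_w$, the first sequent gives ${\frown}\varphi\in A_w$, so $\varphi\in B_v$. If $\varphi\in A_w$, the second gives ${\smile}\varphi\in B_w$, so $\varphi\in A_v$. Hence $R$ is transitive. Finally, $[\mathbf D]$ derives ${\frown}\top\Rightarrow$, which makes $R$ serial. ∎

**Proposition 3.2.** *None of the eight systems is analytic or admits cut, even for derivations without assumptions.*

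*Proof.* Consider the sequent
$${\frown}(p\wedge q)\ \Rightarrow\ {\smile}p,\ \ {\frown}r\to{\frown}(q\vee r).\tag{1}$$
The rule $[{\Rightarrow}{\frown}]$ yields ${\frown}(p\wedge q)\Rightarrow{\frown}q,{\smile}p$ and ${\frown}q,{\frown}r\Rightarrow{\frown}(q\vee r)$. Applying $[{\Rightarrow}{\to}]$ to the latter and cutting on ${\frown}q$ gives (1).

Take four worlds $w,w',v,v'$, where $w<w'$ is the only strict inequality. Make $p$ true at $w,w',v$, make $q$ true at $v'$, and make $r$ true at $v$. Let $R$ be either the symmetric closure or the reflexive closure of $\{\langle w,v\rangle,\langle w',v'\rangle\}$. The first relation is functional and symmetric, and the second is reflexive and transitive, so one of them suits any given system.

These structures violate [C1] and [C2]. Nevertheless, the only subformulas of (1) true at $w$ are $p$ and ${\frown}(p\wedge q)$, and both are true at $w'$. The soundness argument therefore applies to every derivation made of subformulas of (1). Since (1) fails at $w$, it has no such derivation.

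In the six non-symmetric systems, cut-free derivations consist of subformulas of the goal, so cut is not admissible either. For IPKB and IPKDB, consider
$$p,q\Rightarrow{\frown}{\frown}(p\wedge q).\tag{2}$$
It is derivable by a cut on $p\wedge q$. Its proper subsequents are invalid, so a shortest cut-free derivation would end with a symmetric modal rule. The premise of that rule would be a subsequent of
$${\smile}{\frown}{\frown}(p\wedge q),\ {\frown}(p\wedge q)\Rightarrow{\frown}p,\ {\frown}q.$$
This sequent fails at the middle of a symmetric three-point path, ordered by equality, with $p$ true only at one end and $q$ only at the other. ∎

The argument for (2) does not involve implication. It shows equally that PKB itself does not admit cut, a question also left open in [12].

## 4. No free lunch: undecidability

Let $T$ be a finite set of tiles, with relations $\mathrm{Hor},\mathrm{Ver}\subseteq T\times T$. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that, for all $m$ and $n$,
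$$\langle\tau(m,n),\tau(m+1,n)\rangle\in\mathrm{Hor}\qquad\text{and}\qquad\langle\tau(m,n),\tau(m,n+1)\rangle\in\mathrm{Ver}.$$
A word $\bar a=a_0\dots a_k$ is *extendable* if some tiling has $\tau(0,n)=a_n$ for all $n\le k$.

**Fact 4.1.** *There are $T$, $\mathrm{Hor}$ and $\mathrm{Ver}$ for which the set of non-extendable words is $\Sigma^0_1$-complete.*

This is the standard domino encoding of a fixed universal Turing machine (see [2, 15]). Column $m$ records the configuration at time $m$, each tile being a window of three cells. The word spells out the initial configuration, blanks can be followed only by blanks, and no tile carries a halting state. Fix such tiles.

We use variables $e$, $g$, $z_r$, $h^i_a$ and $l^i_a$, where $a\in T$ and the indices $r,i$ are read modulo 3. The variables $z_r$ count modal steps. The variables $h^i_a$ and $l^i_a$ place tile $a$ in a column congruent to $i$, at a high or a low point of a zigzag respectively. The variables $g$ and $e$ mark the first two points of a column. Abbreviate
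$$H^i=\bigvee_{a\in T}h^i_a,\qquad H=H^0\vee H^1\vee H^2,\qquad{\smile}_r\varphi={\smile}(z_{r-1}\vee z_r\vee\varphi).$$
The set $S_T$ consists of the following sequents, for all $r,i,a,b$.

- **[A1]** $\Rightarrow z_0,z_1,z_2$, and $z_r,z_{r+1}\Rightarrow$
- **[A2]** $z_r,{\frown}z_{r+1}\Rightarrow$
- **[A3]** $z_r,H\Rightarrow{\frown}(z_{r+1}\wedge H)$
- **[A4]** $z_r,\ h^i_a,\ {\smile}_r\,l^i_a\Rightarrow$
- **[A5]** $z_r,\ l^i_a,\ {\smile}_r\bigvee\{h^i_{a'}:\langle a,a'\rangle\in\mathrm{Ver}\}\Rightarrow H$
- **[A6]** $h^i_a,h^i_b\Rightarrow$ if $a\ne b$, and $l^i_a,h^{i+1}_b\Rightarrow$ if $\langle a,b\rangle\notin\mathrm{Hor}$
- **[A7]** $z_r,g\Rightarrow H^r$, and $z_r,g,{\smile}_r\,e\Rightarrow$
- **[A8]** $e,\ g\to\bot\Rightarrow H$

Implication occurs only in [A8]. In a model that validates [A1], each world satisfies exactly one $z_r$, and by heredity comparable worlds satisfy the same one. In such a model, ${\smile}_r\varphi$ is false at $w$ iff all successors of $w$ that satisfy $z_{r+1}$ satisfy $\varphi$.

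For a word $\bar a=a_0\dots a_k$, put
$$\gamma_k=z_{2k}\wedge h^0_{a_k},\qquad\gamma_n=z_{2n}\wedge h^0_{a_n}\wedge{\smile}_{2n}{\frown}\gamma_{n+1}\quad(n<k).$$
Let $s_{\bar a}$ be the implication-free sequent $g,\gamma_0\Rightarrow$.

### Step 1. From a countermodel to a tiling

**Lemma 4.2.** *If some model validates $S_T$ but not $s_{\bar a}$, then $\bar a$ is extendable.*

*Proof.* We choose worlds $w(m,t)$, for $0\le m\le t$, such that:

1. $w(m,t)\Vdash z_t$, $\ w(m,t)\,R\,w(m,t+1)$, and $w(m,m)\Vdash g$;
2. for $t>m$, we have $w(m,t)\le w(m+1,t)$ if $t-m$ is odd, and $w(m,t)\ge w(m+1,t)$ if $t-m$ is even;
3. $w(0,2n)\Vdash\gamma_n$ for $n\le k$.

Let $w(0,0)$ satisfy $g$ and $\gamma_0$. A world satisfying $\gamma_n$, with $n<k$, has a successor that satisfies $z_{2n+1}$ and that in turn has a successor satisfying $\gamma_{n+1}$. This gives column $0$ up to $t=2k$, and [A2] continues it forever.

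Suppose column $m$ has been chosen. By [A7], $w(m,m)$ satisfies $H^m$ and $w(m,m+1)$ satisfies $e$. By [A3], $w(m,m+1)$ does not satisfy $H$. So by [A8] it does not satisfy $g\to\bot$, and we may choose $w(m+1,m+1)\ge w(m,m+1)$ satisfying $g$.

Now apply [C2] and [C1] alternately along column $m$. This continues column $m+1$ as an $R$-path that obeys condition 2. Each $w(m+1,t)$ is comparable with $w(m,t)$, and hence satisfies $z_t$.

Next we read off the tiles. Suppose $w(m,m+2n)\Vdash h^m_a$. By [A4] and [A3], the next world of the column satisfies $l^m_a$ but not $H$. By [A5], the world after that satisfies $h^m_b$ for some $b$ with $\langle a,b\rangle\in\mathrm{Ver}$.

Since $w(m,m)\Vdash H^m$, every $w(m,m+2n)$ therefore satisfies some $h^m_a$. By [A6] this $a$ is unique; call it $\tau(m,n)$. The vertical constraints hold by the preceding paragraph, and condition 3 gives $\tau(0,n)=a_n$ for $n\le k$.

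Finally, $w(m,m+2n+1)\le w(m+1,m+1+2n)$ by condition 2. By heredity, the latter world satisfies both $l^m_{\tau(m,n)}$ and $h^{m+1}_{\tau(m+1,n)}$. So [A6] gives the horizontal constraints. ∎

### Step 2. From a tiling to two countermodels

Call a model *tight* if $R$ is reflexive and symmetric and $R;R=W\times W$.

**Lemma 4.3.** *If $\bar a$ is extendable, then there are a functional model and a tight model, each of which validates $S_T$ but not $s_{\bar a}$.*

*Proof.* Let $\tau$ be a tiling that extends $\bar a$, and let $W=\mathbb N^2$. Call $\langle m,t\rangle$ *low* if $t-m$ is odd, and *high* otherwise. Put each low point $\langle m,t\rangle$ below those of the points $\langle m\pm1,t\rangle$ that belong to $W$. There are no other strict inequalities.

Take the least hereditary valuation under which, for all $m,n,t$:

- $z_t$ holds at $\langle m,t\rangle$;
- $h^m_{\tau(m,n)}$ holds at $\langle m,m+2n\rangle$, and $l^m_{\tau(m,n)}$ holds at $\langle m,m+2n+1\rangle$;
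- $g$ holds at $\langle m,m\rangle$, and $e$ holds at $\langle m,m+1\rangle$.

Let $F$ be the function $\langle m,t\rangle\mapsto\langle m,t+1\rangle$. Let $E$ relate two points when their second coordinates are congruent modulo 3. The two models have $R=F$ and $R=F\cup F^{-1}\cup E$ respectively.

The function $F$ reverses the order. So does $F^{-1}$, which is defined at both or neither of two comparable points. Comparable points have the same $E$-successors. Thus all three relations satisfy [C1] and [C2], and so does their union.

The second model is tight. Indeed, from a point satisfying $z_r$, all points satisfying $z_r$, $z_{r+1}$ and $z_{r-1}$ are reached by $E;E$, by $F;E$ and by $E;F^{-1}$, respectively.

In both models, the only successor of $\langle m,t\rangle$ that satisfies $z_{t+1}$ is $\langle m,t+1\rangle$. Moreover, $H$ holds exactly at the high points $\langle m,t\rangle$ with $m\le t$. This gives [A1]–[A4] and [A7].

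A point that inherits $e$ or $l^i_a$ from a point strictly below it satisfies $H$. So [A5] and [A8] need to be checked only at the low points where these variables were placed. There [A5] holds by the vertical constraints, and [A8] holds because $\langle m,m+1\rangle<\langle m+1,m+1\rangle$.

The first part of [A6] is clear. For the second, suppose a point satisfies $h^{i+1}_b$ and $l^i_a$. It is then $\langle m,m+2n\rangle$, with $m\equiv i+1\pmod 3$ and $b=\tau(m,n)$. Since $m+1\not\equiv i\pmod 3$, it inherits $l^i_a$ from $\langle m-1,m+2n\rangle$. Hence $a=\tau(m-1,n)$, and $\langle a,b\rangle\in\mathrm{Hor}$.

By downward induction on $n$, the point $\langle0,2n\rangle$ satisfies $\gamma_n$. So $s_{\bar a}$ fails at $\langle0,0\rangle$. ∎

**Theorem 4.4.** *Let $G$ be a system that contains the rules of* IPK. *Suppose its rules preserve validity in every functional model, or in every tight model. Then*
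$$S_T\vdash_G s_{\bar a}\quad\text{iff}\quad\bar a\text{ is not extendable.}$$
*In particular, in each of* IPK, IPKD, IPKT, IPKF, IPKB *and* IPKDB, *the set of implication-free sequents derivable from $S_T$ is $\Sigma^0_1$-complete.*

*Proof.* If $\bar a$ is not extendable, then $S_T\vdash_{\rm IPK}s_{\bar a}$ by Lemma 4.2 and Theorem 3.1. If it is extendable, then $S_T\nvdash_G s_{\bar a}$ by Lemma 4.3. The system IPKF is sound for functional models, and the other five are sound for tight ones. Fact 4.1 now applies. ∎

One occurrence of implication is the least possible. With none, derivability coincides with derivability in the decidable systems of [12], as one sees by taking $\le$ to be equality.

Call a sequent system *effectively analytic* if it meets two conditions. First, its rule instances form a decidable set. Second, from a finite set $S$ and a sequent $s$ one can compute a finite set of formulas that suffices to derive $s$ from $S$, whenever $s$ is derivable from $S$ at all. The system may use arbitrary rules and additional connectives.

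**Corollary 4.5.** *For none of these six systems is there an effectively analytic sequent system that agrees with it on derivability of $\mathcal L$-sequents from finite sets of $\mathcal L$-sequents.*

*Proof.* There are only finitely many sequents over a finite set of formulas. Closing $S$ under the rules within that set would decide derivability. ∎

A *Heyting–Ockham algebra* is a Heyting algebra with an operation $-$ such that $-(a\wedge b)=-a\vee-b$, $\ -(a\vee b)=-a\wedge-b$, $\ -0=1$ and $-1=0$.

**Corollary 4.6.** *Some finitely presented Heyting–Ockham algebra has an unsolvable word problem.*

*Proof.* Read both negations as $-$, and read $\Gamma\Rightarrow\Delta$ as $\bigwedge\Gamma\le\bigvee\Delta$. Let $A$ be the algebra presented by $S_T$. The rules of IPKF preserve these inequalities under any assignment. So $g\wedge\gamma_0=0$ in $A$ if $\bar a$ is not extendable.

If $\bar a$ is extendable, take the functional model of Lemma 4.3. Its upward closed sets form a Heyting–Ockham algebra in which the relations $S_T$ hold and $g\wedge\gamma_0\ne0$. Hence $g\wedge\gamma_0\ne0$ in $A$. ∎

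## 5. The special case of transitive frames

Fix a finite set $S$, a sequent $s$, and a transitive model $\mathcal M$ on $\langle W,\le,R\rangle$ that validates $S$ but not $s$. We shall construct a finite model with the same properties.

Let $\Sigma$ consist of the subformulas of $S$, of $s$ and of ${\frown}\top$. Put $n=|\Sigma|$ and $N=(n+1)^n$. The *type* of a world is the set of members of $\Sigma$ that it satisfies.

A *constraint* is a member of $\Sigma$ of the form ${\frown}\varphi$ or ${\smile}\varphi$. A world *honours* ${\frown}\varphi$ if it does not satisfy $\varphi$, and honours ${\smile}\varphi$ if it satisfies $\varphi$. Let $c(w)$ be the set of constraints honoured by all successors of $w$. Equivalently,
$$c(w)=\{{\frown}\varphi\in\Sigma:w\Vdash{\frown}\varphi\}\cup\{{\smile}\varphi\in\Sigma:w\nVdash{\smile}\varphi\}.$$
Both $c(w)$ and the set of constraints that $w$ honours depend only on the type of $w$.

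**Lemma 5.1 (Spreading).** *If $w\sim w'$ and $w'Rv$, then $c(w)\subseteq c(v)$.*

*Proof.* Let $vRu$, and suppose $w\le w'$. By transitivity $w'Ru$, so [C1] gives a successor $u_1$ of $w$ with $u\le u_1$. By [C1] again, $w$ has a successor $v_1\ge v$, and by [C2] this $v_1$ has a successor $u_2\le u$. By transitivity $wRu_2$.

Thus $u$ lies between two successors of $w$. The same holds when $w\ge w'$, with [C1] and [C2] exchanged. By heredity, a constraint honoured by both of these successors is honoured by $u$. ∎

### Step 1. Rows and their children

A *tree* is a finite poset whose Hasse diagram, as an undirected graph, is connected and acyclic. A *subtree* is a nonempty subset that is connected in this graph. A *cone* is a tree with a least element.

A *round* first reverses the order of a tree. It then attaches at each point a cone of at most $N$ points that has this point as its least element. One-point cones are allowed, and the added points are always fresh. A tree *has rank at most $d$* if it is a subtree of a tree obtained from one point by $d$ rounds.

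A tree of rank at most $d$ also has rank at most $d+1$, and so does the result of applying a round to any of its subtrees. It has at most $N^d$ points. Any two of its points are linked within it by a sequence $y_0\sim y_1\sim\dots\sim y_{2d}$. To see this, note that the path from the initial point to any other point consists of at most $d$ monotone segments. The path between two arbitrary points therefore consists of at most $2d$ such segments.

A *row* is a tree $P$ with a monotone map $\lambda:P\to W$ that is *saturated*. This means that whenever $\varphi\to\psi\in\Sigma$ fails at $\lambda(y)$, some $y'\ge y$ has $\lambda(y')\Vdash\varphi$ and $\lambda(y')\nVdash\psi$. Types, honouring and $c$ are transferred to the points of a row through $\lambda$.

Every monotonically labelled tree can be saturated by attaching cones. At a point $y$, consider each $\varphi\to\psi\in\Sigma$ that fails at $\lambda(y)$. If $\lambda(y)\Vdash\varphi$, then $y$ is its own witness, by heredity. Otherwise, put a new point immediately above $y$ and label it with a witnessing world. Repeat this at the new points. Types grow strictly along the new edges, so each cone has at most $1+n+\dots+n^n\le N$ points.

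For a row $P$, let $c(P)=\bigcup_{y\in P}c(y)$, and call $y$ *full* if $c(y)=c(P)$. A *demand* of $P$ is a pair $\langle x,\nu\rangle$, where $x\in P$ and $\nu$ is a constraint outside $c(x)$. For each demand we construct a *child* $Q$ of $P$ in three stages.

1. For $y\in P$, let $\rho(y)$ be the first full point on the path from $x$ to $y$, endpoints included. If there is none, let $\rho(y)=y$. The image $K$ of $\rho$ is a subtree that contains $x$ and is fixed pointwise by $\rho$. **No edge of $K$ joins two full points.**
2. Let $\lambda'(x)$ be a successor of $\lambda(x)$ that does not honour $\nu$. Working away from $x$ along the edges of $K$, use [C1] and [C2] to extend $\lambda'$ to an order-reversing map $K\to W$ with $\lambda(y)\,R\,\lambda'(y)$ for all $y\in K$.
3. Reverse the order of $K$, label it by $\lambda'$, and saturate. The result is $Q$.

Thus $Q$ arises from $K$ by one round. We regard $\rho$ as a map from $P$ to $Q$.

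**Lemma 5.2.** *For all $y,y'\in P$:*

- *(a) if $y\le y'$ in $P$, then $\rho(y')\le\rho(y)$ in $Q$;*
- *(b) in $Q$, the point $\rho(y)$ honours every member of $c_P(y)$, and $\rho(x)$ does not honour $\nu$;*
- *(c) if $y\sim y'$ in $P$, then $c_P(y)\subseteq c_Q(\rho(y'))$.*

*Proof.* The map $\rho$ either fixes both ends of an edge or identifies them. So it is monotone as a map from $P$ to $K$, and (a) follows.

Either $\rho(y)=y$ or $\rho(y)$ is full in $P$. In both cases $c_P(y)\subseteq c_P(\rho(y))$, so (b) follows from the choice of $\lambda'$. For (c), combine this inclusion with Lemma 5.1, applied to $\lambda(\rho(y))\sim\lambda(\rho(y'))$ and $\lambda(\rho(y'))\,R\,\lambda'(\rho(y'))$. ∎

### Step 2. Rows stay small

Let $P_0$ be the saturation of a single point, labelled with a world at which $s$ fails. It has rank at most 1.

**Lemma 5.3.** *In any sequence $P_0,P_1,\dots$ in which each row is a child of the preceding one, all rows have rank at most $3^{n+1}$.*

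*Proof.* By Lemma 5.2(c), $c(P_t)\subseteq c(P_{t+1})$. The sequence therefore splits into at most $n+1$ intervals on which $c(P_t)$ is constant. So it suffices to prove the following.

> If $P_u$ has rank at most $d$, where $d\ge1$, and $c(P_u)=c(P_t)$ with $u\le t$, then $P_{t+1}$ has rank at most $3d$.

If $t<u+2d$, this holds because each step adds at most one to the rank. Assume therefore that $t\ge u+2d$, and write $\rho^i$ for a composite of $i$ consecutive maps of the sequence. We show by induction on $j$, for $u+2d\le j\le t$, that

$$\rho^{2d}\text{ sends every point of }P_{j-2d}\text{ to a full point of }P_j.\tag{3}$$

For $j=u+2d$, take $y\in P_u$ and $\nu\in c(P_u)$. Choose $y_0\sim\dots\sim y_{2d}=y$ in $P_u$ with $\nu\in c(y_0)$. By (a), $\rho^i(y_i)\sim\rho^i(y_{i+1})$. Repeated use of (c) then gives $\nu\in c(\rho^i(y_i))$ for all $i\le2d$. As $\nu$ was arbitrary, $\rho^{2d}(y)$ is full.

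For the step from $j$ to $j+1$, take $y\in P_{j+1-2d}$. It lies in the cone attached at $\rho(y')$, for some $y'\in P_{j-2d}$. By (a), $\rho^{2d-1}(y)$ is comparable in $P_j$ with $\rho^{2d}(y')$, which is full by the induction hypothesis. By (c), $\rho^{2d}(y)$ is full in $P_{j+1}$. This proves (3).

Now $P_t$ is a subtree of a tree $U$ obtained from $P_{t-2d}$ by $2d$ rounds: keep all the discarded points, and attach one-point cones to them. A point of $P_{t-2d}$ that survives in $P_t$ is fixed by $\rho^{2d}$, so it is full in $P_t$ by (3).

Let $K\subseteq P_t$ be the subtree from which $P_{t+1}$ is formed. No edge of $K$ joins two full points, so $K$ contains no edge of $P_{t-2d}$. Deleting the edges of $P_{t-2d}$ splits $U$ into trees, each obtained from one point by $2d$ rounds. Being connected, $K$ lies in one of them. Hence $P_{t+1}$ has rank at most $2d+1\le3d$. ∎

### Step 3. Assembling a finite model

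**Theorem 5.4.** *Let $G$ be* IPK4 *or* IPKD4, *and let $S$ be finite. If $S\nvdash_G s$, then some model on a frame for $G$ validates $S$ but not $s$, and has at most $B^2\,2^{B^2+nB}$ worlds, where $B=N^{3^{n+1}}$. Hence derivability in $G$ from finitely many assumptions is decidable.*

*Proof.* Theorem 3.1 supplies a model $\mathcal M$ as above, which is serial if $G$ is IPKD4. Consider all rows obtained from $P_0$ by repeatedly taking children. Each has at most $B$ points, by Lemma 5.3. Up to order isomorphisms that preserve types, there are thus at most $B\,2^{B^2+nB}$ of them. Choose one representative of each class, and let $\langle W',\le\rangle$ be the disjoint union of the representatives.

For each demand of each representative, take a child, and compose $\rho$ with an isomorphism onto the representative of that child. Lemma 5.2 mentions only orders and types, so it holds for the resulting maps. Let $Z_0$ be the union of their graphs, and put
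$$Z_{k+1}={\sim};Z_0;Z_k,\qquad R'=\bigcup_{k\ge0}Z_k.$$
Since $\sim$ is reflexive, $Z_j;Z_k\subseteq Z_{j+k+1}$. So $R'$ is transitive.

The relation $Z_0$ satisfies [C1] and [C2] by Lemma 5.2(a), since each map is defined on a whole row. If $Z_k$ satisfies [C1], then
$$\begin{aligned}{\le};Z_{k+1}&=({\le};Z_0;Z_k)\ \cup\ ({\le};{\ge};Z_0;Z_k)\\&\subseteq Z_{k+1}\ \cup\ ({\le};Z_0;{\le};Z_k)\\&\subseteq Z_{k+1}\ \cup\ ({\le};Z_0;Z_k;{\ge})\ \subseteq\ Z_{k+1};{\ge}.\end{aligned}$$
The calculation for [C2] is dual. Thus $\langle W',\le,R'\rangle$ is a frame.

Next, if $yZ_ky'$, then $y'$ honours every member of $c(y)$. For $k=0$ this is Lemma 5.2(b). For the induction step, suppose $y\sim y_1$, $\ y_1Z_0y_2$ and $y_2Z_ky'$. Then $c(y)\subseteq c(y_2)$ by Lemma 5.2(c), and the induction hypothesis applies to $y_2$.

Conversely, if a constraint $\nu$ lies outside $c(y)$, the demand $\langle y,\nu\rangle$ provides a $Z_0$-successor of $y$ that does not honour $\nu$. Hence
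$$\nu\in c(y)\quad\text{iff}\quad\text{all }R'\text{-successors of }y\text{ honour }\nu.\tag{4}$$

Make a variable true at $y$ iff it belongs to the type of $y$. This valuation is hereditary, because rows are labelled monotonically. By induction, a formula of $\Sigma$ is true at $y$ iff it belongs to the type of $y$. For implications use monotonicity and saturation, and for the negations use (4).

Every type in $W'$ occurs in $\mathcal M$, so the new model validates $S$. The sequent $s$ fails in the representative of $P_0$. If $\mathcal M$ is serial, then ${\frown}\top\notin c(y)$ for every $y$, and $R'$ is serial by (4).

Derivability can now be decided by inspecting all models up to the stated size. ∎

### A weaker form of transitivity

The system IPK4 derives ${\frown}\psi,{\smile}{\frown}\psi\Rightarrow$ for every $\psi$. Consider the special case
$$[\mathbf W]\qquad{\frown}{\smile}\varphi,\ {\smile}{\frown}{\smile}\varphi\Rightarrow$$
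The formula ${\frown}{\smile}\varphi$ says that $\varphi$ holds at all worlds two steps away. So $[\mathbf W]$ is valid whenever $R;R;R\subseteq R;R$, and in particular in tight models. Theorem 4.4 therefore applies to $\mathrm{IPK}+[\mathbf W]$. With reflexivity as well, the assumptions can be dispensed with.

**Corollary 5.5.** *Derivability without assumptions in $\mathrm{IPKT}+[\mathbf W]$ is undecidable.*

*Proof.* Let $\sigma$ be the conjunction of the formulas $\bigwedge\Gamma\to\bigvee\Delta$ for $\Gamma\Rightarrow\Delta$ in $S_T$. Consider the sequent ${\frown}{\smile}\sigma,g,\gamma_0\Rightarrow$. If $\bar a$ is extendable, this sequent fails in the tight model of Lemma 4.3, and so is underivable.

Conversely, suppose it is underivable. Apply Theorem 3.1 to IPK, taking all sequents derivable in $\mathrm{IPKT}+[\mathbf W]$ as assumptions. We obtain a countermodel that validates $[\mathbf W]$. It also validates ${\frown}{\smile}\sigma\Rightarrow\sigma$, which is derivable by $[\mathbf T_1]$ and $[\mathbf T_2]$.

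The set of worlds satisfying ${\frown}{\smile}\sigma$ is closed upward by heredity, and closed under $R$ by $[\mathbf W]$. Restricting the model to this set preserves [C1], [C2] and the truth of all formulas. The restriction validates $S_T$ but not $s_{\bar a}$, so $\bar a$ is extendable by Lemma 4.2. ∎

## 6. Classical negation and the adjustment connectives

**Proposition 6.1.** *In none of the eight systems of Section 3 is there a formula $\varphi$ for which both $\Rightarrow p,\varphi$ and $p,\varphi\Rightarrow$ are derivable.*

*Proof.* Take two worlds $w<w'$, with $p$ true only at $w'$. Let $R$ be a constant function in the case of IPKF, and the universal relation otherwise. This is a model for the system in question. Such a $\varphi$ would hold at $w$ and fail at $w'$, contrary to heredity. ∎

Write $\circ$ and $\bullet$ for the adjustment connectives of [12]. Thus $\circ\varphi$ holds at a world iff $\varphi$ and ${\smile}\varphi$ do not both hold there, and $\bullet\varphi$ holds iff neither $\varphi$ nor ${\frown}\varphi$ does. There are two natural ways to add them, with their rules, to our systems.

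The first allows them in the context $\Gamma$ of $[{\Rightarrow}{\to}]$. Put $\varphi^c=({\frown}\varphi\wedge\circ\varphi)\vee\bullet\varphi$, which is the formula used in [12] to define classical negation over serial frames. The sequents $\Rightarrow\varphi,\varphi^c$ and ${\smile}\bot,\varphi^c,\varphi\Rightarrow\bot$ are instances of valid, hence derivable, sequents of PK. By $[{\Rightarrow}{\to}]$ and cut we get
$${\smile}\bot\Rightarrow\varphi,\ \varphi\to\bot.$$
This asserts excluded middle at every world that has a successor. In the five systems whose frames are serial, $\Rightarrow{\smile}\bot$ is derivable, and the implication becomes classical.

The second way requires that context to be free of adjustment connectives. The resulting systems are sound for the models of Section 2 on the corresponding frames, and they contain all IPK-derivations. The proof of Theorem 4.4 then applies to the six non-transitive ones without change.

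Proposition 3.2 holds, with the same proof, under either choice.

## 7. What remains

**Denying and implying.** We have settled the three questions of [12] for intuitionistic implication. We have not treated the corresponding questions for classical implication. Corollary 4.5 concerns derivations from assumptions, as does the definition of analyticity in [12], and it concerns ordinary sequents. Nested or labelled calculi with a subformula property are not excluded, but Theorem 4.4 denies them a terminating proof search from assumptions.

**Six against two.** We do not know the exact complexity of IPK4 and IPKD4, nor whether the triply exponential bound of Theorem 5.4 can be lowered. We have also left aside the complexity of derivability without assumptions in the other six systems.

**Some relatives.** Several of our tools are borrowed. The canonical relation in Theorem 3.1 is the negative counterpart of Dunn's relation for positive modal logic [8], and it appears in the strengthened models of [12]. Tiling by means of two commuting relations and global assumptions is familiar from products of modal logics [11, 14]. In Section 4, one of the two relations is a partial order along which truth is hereditary, and order reversal recovers the missing dimension. The rows of Section 5 are a form of quasimodel [3, 11], and the rules for implication are those of the usual multiple-conclusion intuitionistic calculus [10]. The spreading lemma and the pruning at full points are what is specific to negative modalities.

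## References

1. P. Balbiani, H. Gao, Ç. Gencer and N. Olivetti. Local intuitionistic modal logics and their calculi. arXiv:2403.06772, 2024.
2. E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
3. J. Boudou, M. Diéguez and D. Fernández-Duque. A decidable intuitionistic temporal logic. In *Proceedings of CSL 2017*.
4. P. Cabalar, S. P. Odintsov and D. Pearce. Logical foundations of well-founded semantics. In *Proceedings of KR 2006*.
5. J. de Groot, J. Marcos and R. Stefanes. Intrinsic and relative characterization results for logics with negative modalities. arXiv:2512.15496, 2025.
6. K. Došen. Negative modal operators in intuitionistic logic. *Publications de l'Institut Mathématique* 35(49), 1984.
7. S. A. Drobyshevich and S. P. Odintsov. Finite model property for negative modalities (in Russian). *Siberian Electronic Mathematical Reports* 10, 2013.
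8. J. M. Dunn. Positive modal logic. *Studia Logica* 55, 1995.
9. J. M. Dunn and C. Zhou. Negation in the context of gaggle theory. *Studia Logica* 80, 2005.
10. M. Fitting. *Proof Methods for Modal and Intuitionistic Logics*. Reidel, 1983.
11. D. M. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.
12. O. Lahav, J. Marcos and Y. Zohar. Sequent systems for negative modalities. *Logica Universalis* 11, 2017. arXiv:1706.05945.
13. T. S. Lyon. Nested sequents for intuitionistic multi-modal logics: modularity, cut-elimination, and undecidability. arXiv:2511.22174, 2025.
14. M. Marx. Complexity of products of modal logics. *Journal of Logic and Computation* 9, 1999.
15. R. M. Robinson. Undecidability and nonperiodicity for tilings of the plane. *Inventiones Mathematicae* 12, 1971.
16. H. P. Sankappanavar. Heyting algebras with a dual lattice endomorphism. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 33, 1987.
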